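# The Steady-State Prediction Error of SPARLS and the Minimax Limit of Sparse Channel Tracking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the steady-state prediction error of the $\ell_1$-regularized recursive least squares filter (SPARLS) on a moving channel with $M$ taps, $L$ of them nonzero. The upper bound of Babadi and Tarokh is replaced by an asymptotically exact formula. The formula holds in expectation for a tapped delay line, without an independence assumption. It needs a filter memory of $L$ times a polylogarithmic factor, in place of $M^2\log M$, and it accounts for the finite number of iterations per sample. We also find the minimax excess prediction error over all causal predictors, including its constant. For sparse channels that drift at the rate of a random walk, SPARLS is asymptotically within a factor $\sqrt{\pi/3}$, about 0.1 dB, of this limit.

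**Keywords:** Adaptive filtering, sparse system identification, minimax tracking

## 1. INTRODUCTION

An adaptive filter that follows a moving channel has to balance two errors. A long memory suppresses the observation noise, but makes the estimate lag behind the channel. For the Recursive Least Squares (RLS) algorithm this balance is classical, and the noise term is proportional to the channel length [8].

The SPARLS algorithm [1] reduces the noise term when the channel is sparse. Babadi and Tarokh [2] bounded its prediction error in terms of the number of nonzero taps, and used this error to detect anomalies. Their analysis calls for a very long memory. It also treats the current tap-input vector as independent of the estimate, although the estimate has already used all but one of its entries.

Later work addresses parts of the problem. Sheikhattar et al. [16] avoid the independence assumption for the exact minimizer of a related cost, with a static parameter and memory of order $L^2\log M$. Gao et al. [9] give an approximate model of $\ell_1$-RLS under independence and Gaussianity assumptions. Balavoine et al. [3] bound the tracking error of iterative soft thresholding under a restricted isometry condition. Rates for time-varying sparse regression are obtained in [5, 12]. Sharp minimax constants are known for static sparse regression with independent Gaussian regressors [11, 17]. To our knowledge, neither the exact prediction error of SPARLS nor the minimax constant for causal sparse tracking has been established.

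In this paper we obtain both. We first show that SPARLS predicts as well as coordinatewise soft thresholding applied to a noisy time average of the channel. The main step compares the filter with copies of itself driven by time-shifted data, and this takes the place of the independence assumption. We then prove a lower bound for all causal predictors, which the same filter attains asymptotically once its window is suitably reshaped.

Section 2 describes the model and the algorithm. Section 3 states and discusses the results, Section 4 evaluates them for two drift models, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. ADAPTIVE SPARSE SYSTEM IDENTIFICATION

### 2.1 Adaptive Filtering Setup

All signals are real. The inputs $x(n)$, $n\in\mathbb Z$, are i.i.d. and sub-Gaussian, with mean zero and variance one. For $M\ge2$, the tap-input vector and the output are

$$\mathbf x(n):=[x(n),\dots,x(n-M+1)]^\top,\qquad d(n):=\mathbf w(n)^\top\mathbf x(n)+\eta(n),$$

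where the $\eta(n)$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The input, noise and channel processes are mutually independent. We write $\|\mathbf z\|_{L^p}:=(\mathbb E\|\mathbf z\|_2^p)^{1/p}$.

Let $1\le L\le M$, $\beta\in[1/2,1]$ and $q\ge0$. The class $\mathcal W(L,\beta,q)$ consists of the channel processes that have at most $L$ nonzero taps at each time, have $\|\mathbf w(0)\|_{L^8}<\infty$, and satisfy

$$\|\mathbf w(n)-\mathbf w(m)\|_{L^p}\le\sqrt{p-1}\;q\,|n-m|^\beta\qquad\text{for all }n,m\text{ and }p\ge2.\tag{1}$$

The support may change with time. The sparse random walk of [2], with increments $\mathcal N(\mathbf 0,\boldsymbol\Delta)$, satisfies (1) with $\beta=1/2$ and $q^2=\operatorname{Tr}\boldsymbol\Delta$.

### 2.2 The SPARLS algorithm

A *window of memory* $N\ge2$ is a sequence $a_0,a_1,\ldots\ge0$ such that, for a constant $\kappa$,

$$\sum_i a_i=1,\qquad 0\le a_i-a_{i+1}\le\kappa N^{-2}e^{-i/N}.\tag{2}$$

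We set $a_i=0$ for $i<0$. SPARLS with forgetting factor $\lambda$ uses $a_i=(1-\lambda)\lambda^i$, for which $N=1/(1-\lambda)$ and $\kappa=1$. Since we study the steady state, the correlations extend over the whole past:

$$\mathbf C(n):=\sum_i a_i\mathbf x(n-i)\mathbf x(n-i)^\top,\qquad \mathbf p(n):=\sum_i a_id(n-i)\mathbf x(n-i).$$

The regularized cost is

$$F_n(\mathbf v):=\tfrac12\mathbf v^\top\mathbf C(n)\mathbf v-\mathbf p(n)^\top\mathbf v+\tau\|\mathbf v\|_1.$$

Let $\mathsf{ST}_\tau(z):=\operatorname{sgn}(z)(|z|-\tau)_+$, applied to each coordinate.

> **Algorithm 1.** Parameters: $\tau>0$, $\mu\in(0,1]$, $K\ge1$, and any deterministic $\hat{\mathbf w}(0)$. For $n=1,2,\dots$:
>
> 1. Set $\mu_n=\min\{\mu,1/\|\mathbf C(n)\|\}$ and $\mathbf v=\hat{\mathbf w}(n-1)$.
> 2. Repeat $K$ times: $\mathbf v\leftarrow\mathsf{ST}_{\mu_n\tau}\big(\mathbf v-\mu_n(\mathbf C(n)\mathbf v-\mathbf p(n))\big)$.
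> 3. Output $\hat{\mathbf w}(n)=\mathbf v$.

With the exponential window this is SPARLS, where $\mu=\alpha^2N/\sigma^2$ and $\tau=\gamma\sigma^2/N$ in the notation of [2]. Line 1 enforces the usual condition for its EM iteration [1], namely that the step not exceed the inverse of the largest eigenvalue.

## 3. PREDICTION ERROR ANALYSIS

### 3.1 Main Results

The prediction error is $\xi(n):=d(n)-\hat{\mathbf w}(n-1)^\top\mathbf x(n)$, and its excess mean square is

$$J(n):=\mathbb E\,\xi(n)^2-\sigma^2.$$

Put $\sigma_0:=\sigma\|a\|_2$ and write $\tau=\vartheta\sigma_0$. We assume $\vartheta\ge1$ throughout. Define

$$R(n):=\Big\|\mathsf{ST}_\tau\Big(\sum_i a_i\mathbf w(n-i)+\sigma_0\mathbf g\Big)-\mathbf w(n+1)\Big\|_{L^2},$$

where $\mathbf g$ is a standard Gaussian vector independent of the channel. Let

$$\psi(\vartheta):=\mathbb E(|g_1|-\vartheta)_+^2\le e^{-\vartheta^2/2}.$$

Soft thresholding is 1-Lipschitz and moves each coordinate by at most $\tau$. Treating the support of $\mathbf w(n+1)$ and its complement separately therefore gives

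$$R(n)\le\tau\sqrt L+q\sum_i a_i(i+1)^\beta+\sigma_0\sqrt{L+(M-L)\psi(\vartheta)}.\tag{3}$$

The drift over one memory length, the effective sparsity and the error scale are

$$D:=qN^\beta,\qquad L_*:=\min\Big\{M,\ L+Me^{-\vartheta^2/2}+\frac{D^2}{\tau^2}\Big\},\qquad r:=\tau\sqrt{L_*}+D.$$

Finally, let

$$P:=1+\frac{1/\mu+M/N}{K},\qquad\Lambda:=\log(MNK),\qquad\varepsilon:=\Lambda^5\Big(\frac{P^2L_*}{N}\Big)^{1/4}.$$

**PROPOSITION 3.1.** *There are constants $c,C>0$, depending only on $\kappa$ and the sub-Gaussian norm of the input, with the following property. If $\varepsilon\le c$, then for every channel in $\mathcal W(L,\beta,q)$, Algorithm 1 satisfies*

$$\limsup_{n\to\infty}\big|\sqrt{J(n+1)}-R(n)\big|\le C\varepsilon r.$$

PROOF. See Appendix A. □

For the model of [2], the limit of $R(n)$ is explicit.

**PROPOSITION 3.2.** *Let the channel be a random walk with i.i.d. increments $\boldsymbol\delta(n)\sim\mathcal N(\mathbf 0,\boldsymbol\Delta)$. Suppose that $\boldsymbol\Delta$ has exactly $L$ nonzero diagonal entries, and that $\mathbf w(0)$ is deterministic and vanishes on the other coordinates. Define*

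$$J_\infty:=\frac{1-\lambda}{1+\lambda}\,\sigma^2\Big[L(1+\vartheta^2)+(M-L)\psi(\vartheta)\Big]+\frac{\operatorname{Tr}\boldsymbol\Delta}{1-\lambda^2}.\tag{4}$$

*If $\varepsilon\le c$, then SPARLS satisfies $\limsup_n|\sqrt{J(n)}-\sqrt{J_\infty}|\le C\varepsilon r$. If also $\vartheta^2\ge2\log(M/L)$, then for all large $n$*

$$\mathbb E\,\xi(n)^2=\sigma^2+(1+O(\varepsilon))J_\infty .$$

PROOF. Here $\sigma_0^2=\sigma^2(1-\lambda)/(1+\lambda)$. Each inactive tap contributes $\sigma_0^2\psi(\vartheta)$ to $R(n)^2$.

For an active tap $j$, let $Y=\sum_ia_iw_j(n-i)+\sigma_0g_j$. Then

$$Z:=Y-w_j(n+1)=\sigma_0g_j-\sum_{i\ge0}\lambda^i\delta_j(n+1-i)$$

has variance $\sigma_0^2+\Delta_{jj}/(1-\lambda^2)$. Gaussian integration by parts shows that the contribution of this tap is

$$\mathbb EZ^2+\mathbb E\min(Y^2,\tau^2)-2\operatorname{Cov}(Y,Z)\,\mathbb P(|Y|<\tau).$$

As $n\to\infty$, the covariance stays bounded and $\operatorname{Var}Y\to\infty$. Hence the contribution tends to $\mathbb EZ^2+\tau^2$, and $R(n)^2\to J_\infty$.

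If $\vartheta^2\ge2\log(M/L)$, then $r\le\tau\sqrt{2L}+2D=O(\sqrt{J_\infty})$. Both claims now follow from Proposition 3.1. □

We next compare SPARLS with all *causal predictors*. These may predict $d(n)$ by any function of the inputs up to time $n$ and the outputs before time $n$. The *worst-case excess error* of a predictor is $\sup_{\mathcal W(L,\beta,q)}\limsup_nJ(n)$. For $q>0$, put

$$A:=\sigma^2L\log(M/L),\qquad N_0:=(A/q^2)^{1/(2\beta+1)}.$$

**PROPOSITION 3.3.** *Fix $\beta$, $\mu$ and the input distribution. Let the other parameters vary so that $M/L\to\infty$ and $N_0/(L\log^{20}(MN_0))\to\infty$.*

*(i) The infimum of the worst-case excess error over all causal predictors is*

$$(c_\beta+o(1))\frac A{N_0},\qquad c_\beta:=\Big(\frac{(\beta+1)(2\beta+1)}{\beta^2}\Big)^{\frac{2\beta}{2\beta+1}}.$$

*(ii) Run SPARLS with $\vartheta^2=2\log(M/L)$ and $N=(2\beta\,\Gamma(\beta+1))^{-2/(2\beta+1)}N_0$. Take any $K\le M$ with $K^2N_0^3/(M^2L\log^{20}(MN_0))\to\infty$, for example $K=\lceil M/N_0\rceil$. Then its worst-case excess error is at most*

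$$(c'_\beta+o(1))\frac A{N_0},\qquad c'_\beta:=\Big(1+\frac1{2\beta}\Big)^2\big(2\beta\,\Gamma(\beta+1)\big)^{\frac2{2\beta+1}}.$$

PROOF. See Appendix B. □

### 3.2 Discussion

Proposition 3.2 of [2] bounds the excess error by

$$(1-\rho^K)^{-2}\Big(\sqrt3+\frac{3\gamma}{2\sigma}\Big)^2L\sigma^2+\operatorname{Tr}\boldsymbol\Delta .$$

Its probability estimate is informative only if $\gamma^2>8\sigma^2\log(M-L)$ and $N$ is at least of order $L^2\log M$. Its bound on the contraction factor $\rho$ needs $N$ of order $M^2\log M$.

*Noise.* The first term above is at least $18\sigma^2L\log(M-L)$, or $1-\lambda$ times this under the input scaling used in the appendix of [2]. With $\vartheta^2=2\log(M/L)\to\infty$, the noise term of (4) is $(1+o(1))(1-\lambda)\sigma^2L\log(M/L)$, and no factor depending on $K$ remains.

*Drift.* The drift term of (4) exceeds $\operatorname{Tr}\boldsymbol\Delta$. Since our estimate is two-sided, this is a necessary correction. The argument in [2] applies a bound for a static vector, and so omits the lag behind a moving one.

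*Memory and iterations.* Fix $\mu$. With $K=\lceil M/N\rceil$, Proposition 3.1 applies once $N\gg L_*\Lambda^{20}$, and $L_*=O(L)$ at the tuning of Proposition 3.3. A single iteration suffices if also $N^3\gg M^2L_*\Lambda^{20}$. Both conditions allow a memory much shorter than the channel. Since $L_*\le M$, the regime of [2] is covered for large $M$ and fixed $K$, at every noise and drift level.

*Scope.* We have not optimized the logarithmic factors, so the results are asymptotic in nature. The tuning uses $L$, $q$, $\beta$ and $\sigma$. The lower bound uses channels whose support moves, and we do not claim optimality when the support is known to stay fixed.

*Earlier ideas.* Comparing the Lasso with scalar soft thresholding, and proving lower bounds with randomly placed spikes, are familiar from the static problem [11, 17]. The optimal window in Appendix B is a one-sided version of the optimal recovery kernel of Korostelev [13] and Donoho [6]. Lemma A.4 is a persistent excitation argument in the spirit of [10]. Lemma A.5 uses the known link between quadratic growth and linear convergence [7].

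## 4. TWO DRIFT MODELS

### 4.1 Diffusive drift

For $\beta=1/2$, the minimax excess error is

$$(1+o(1))\,\sigma q\sqrt{12\,L\log(M/L)}.$$

The bound for SPARLS is the same expression with $4\pi$ in place of $12$. The ratio is $\sqrt{\pi/3}\approx1.023$, or 0.10 dB.

### 4.2 Fading channels

Consider $L$ Gaussian taps of unit total power with the Jakes autocorrelation $\mathrm J_0(2\pi nf_dT_s)$, a real version of the channel simulated in [2]. Since $\mathrm J_0(u)\ge1-u^2/4$, condition (1) holds with $\beta=1$ and $q=\sqrt2\,\pi f_dT_s$. The minimax excess error over $\mathcal W(L,1,q)$ is

$$(1+o(1))\big(6q\sigma^2L\log(M/L)\big)^{2/3}.$$

SPARLS is asymptotically within a factor $(9/8)^{2/3}$ of it, or 0.34 dB.

## 5. CONCLUSION

We have reduced the steady-state prediction error of SPARLS to a scalar thresholding risk, for a tapped delay line and finitely many iterations per sample. We have also identified the minimax constant for causal prediction through a sparse moving channel. In the two drift classes above, no causal predictor improves asymptotically on the worst-case excess error of SPARLS by more than a fraction of a decibel.

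## APPENDIX

## A. PROOF OF PROPOSITION 3.1

We first analyze the exact minimizer of $F_n$ (Lemmas A.1 and A.2) and compute its prediction error (Lemma A.3). We then show that Algorithm 1 follows it closely (Lemmas A.4 and A.5).

**Conventions.** A statement holds *typically* if it fails with probability $O(e^{-\chi\Lambda})$. Here $\chi\ge32$ is an absolute constant fixed in Lemma A.5. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\chi$, $\kappa$ and the sub-Gaussian norm. The constant $c$ is chosen last. Since $\varepsilon\le c$ forces $N\ge c^{-4}$, we may assume that $\Lambda$ exceeds any given constant.

Set

$$s:=\min\{M,\lceil\Lambda^4L_*\rceil\},\qquad\delta:=\sqrt{s\Lambda^4/N}\lesssim\varepsilon^2\Lambda^{-6}.$$

By (2), $a_i\lesssim N^{-1}e^{-i/N}$. Half of the window's mass therefore lies on $O(N)$ indices, and $\|a\|_2^2\asymp1/N$. It follows that $\sigma\sqrt{s/N}\lesssim\Lambda^2r$ and, by (3), that $R(n)\lesssim r$.

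We use three norms:

- $\|\mathbf v\|_{(s)}$ is the largest Euclidean norm of $s$ coordinates of $\mathbf v$.
- $\|\mathbf v\|_{[s]}:=\|\mathbf v\|_2+\|\mathbf v\|_1/\sqrt s$.
- For symmetric $\mathbf A$, $\|\mathbf A\|_s$ is the maximum of $|\mathbf v^\top\mathbf A\mathbf v'|$ over $s$-sparse unit vectors $\mathbf v,\mathbf v'$.

Splitting $\mathbf v$ into blocks of $s$ entries in decreasing order of magnitude gives

$$|\mathbf z^\top\mathbf v|\le\|\mathbf z\|_{(s)}\|\mathbf v\|_{[s]},\qquad\|\mathbf A\mathbf v\|_{(s)}\le\|\mathbf A\|_s\|\mathbf v\|_{[s]}.$$

At a fixed time $n$, abbreviate $\mathbf x_i=\mathbf x(n-i)$, $\eta_i=\eta(n-i)$, $\mathbf w=\mathbf w(n+1)$, $\mathbf u_i=\mathbf w(n-i)-\mathbf w$ and $\mathbf C=\mathbf C(n)$. Let

$$\mathbf y(n):=\mathbf p(n)-\mathbf C\mathbf w=\sum_ia_i\mathbf x_i(\eta_i+\mathbf x_i^\top\mathbf u_i).$$

By the Hanson–Wright inequality [15], a centered quadratic form in independent standardized sub-Gaussian variables is $O(u)$ times the Frobenius norm of its matrix, with probability at least $1-2e^{-u}$, for $u\ge1$. Apply this to each coordinate. For deterministic scalars $c_i$, and vectors $\mathbf c_i$ independent of the input, we typically have

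$$\Big\|\sum_ic_i\mathbf x_i\eta_i\Big\|_\infty\lesssim\Lambda\sigma\Big(\sum_ic_i^2\Big)^{1/2},\qquad\Big\|\sum_i(\mathbf x_i\mathbf x_i^\top-\mathbf I)\mathbf c_i\Big\|_\infty\lesssim\Lambda\Big(\sum_i\|\mathbf c_i\|_2^2\Big)^{1/2}.\tag{5}$$

For the second bound, note that in coordinate $j$ the index pair $(n-i-j,\,n-i-l)$ determines $(i,l)$, so no two coefficients occupy the same matrix entry.

Channel increments are controlled by (1), Minkowski's inequality and Markov's inequality with $p=\chi\Lambda$. Any deterministically weighted $\ell_1$ or $\ell_2$ sum of norms $\|\mathbf w(m)-\mathbf w(m')\|_2$ is typically at most $O(\sqrt\Lambda)$ times the same sum of the numbers $q|m-m'|^\beta$. We call this the *drift bound*.

**LEMMA A.1.** *Let $\mathbf G_m=\sum_{i=0}^{m-1}\mathbf x_i\mathbf x_i^\top$ and $\Lambda_m=\Lambda+\log m$. For each $1\le s'\le M$, typically*

$$\|\mathbf G_m-m\mathbf I\|_{s'}\lesssim\sqrt{ms'\Lambda_m^4}+s'\Lambda_m^4\qquad\text{for all }m\ge1.\tag{6}$$

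*Consequently, typically, for all $1\le t\le N$,*

$$\|\mathbf C-\mathbf I\|_s\lesssim\delta,\qquad\|\mathbf C\|\lesssim1+\frac{M\Lambda^4}N,\qquad\Big\|\sum_{i\ge0}(a_i-a_{i+t})\mathbf x_i\mathbf x_i^\top\Big\|_s\lesssim\frac tN.\tag{7}$$

PROOF. We use Theorem 4.1 of [14]. Take any $m$ fixed rows of an $n'\times n'$ circulant matrix generated by independent standardized sub-Gaussian variables, and scale them by $m^{-1/2}$. The restricted isometry constant of order $k$ is then at most $\delta'\in(0,1)$, with probability at least $1-p$, provided that

$$m\ge C\delta'^{-2}k\max\{\log^2k\,\log^2n',\ \log(1/p)\}.$$

Our $m\times M$ Toeplitz matrix consists of $M$ columns of such a matrix with $n'=M+m-1$. Take $k=\min(2s',M)$ and $p=e^{-\chi\Lambda}m^{-2}$. This gives (6) for all $m\ge m_0$, where $m_0\asymp s'\Lambda^4$. For smaller $m$, use $\mathbf 0\preceq\mathbf G_m\preceq\mathbf G_{m_0}$.

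Summation by parts gives

$$\sum_{i\ge0}c_i(\mathbf x_i\mathbf x_i^\top-\mathbf I)=\sum_{m\ge1}(c_{m-1}-c_m)(\mathbf G_m-m\mathbf I).$$

With $c_i=a_i$ and $s'\in\{s,M\}$, this yields the first two bounds of (7). For the third, take $c_i=e^{-i/N}/N$ and use $0\le a_i-a_{i+t}\le\kappa tc_i/N$. □

The next lemma shows that the minimizer is sparse and stable, and that its mean square error is close to $R(n)^2$.

**LEMMA A.2.** *There is a typical event $\mathcal G(n)$ on which (7) holds and $F_n$ has a unique minimizer $\tilde{\mathbf w}(n)$. On this event, with $\mathbf e(n):=\tilde{\mathbf w}(n)-\mathbf w(n+1)$ and $\Phi_n:=F_n-\min F_n$:*

*(a) $\tilde{\mathbf w}(n)$ and $\mathbf e(n)$ are $s$-sparse, and $\|\mathbf e(n)\|_2\lesssim\sqrt\Lambda\,r$.*

*(b) $\|\mathbf v-\tilde{\mathbf w}(n)\|_{[s]}\le6\sqrt{\Phi_n(\mathbf v)}+\Phi_n(\mathbf v)/r$ for every $\mathbf v$.*

*(c) If $\mathbf v$ is $s$-sparse and $\boldsymbol\zeta\in\partial F_n(\mathbf v)$, then $\|\mathbf v-\tilde{\mathbf w}(n)\|_2+\sqrt{\Phi_n(\mathbf v)}\lesssim\|\boldsymbol\zeta\|_{(s)}$.*

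*Moreover, let $\mathbf h(n)$ equal $\mathbf e(n)$ on $\mathcal G(n)$ and zero elsewhere. Then $\|\mathbf h(n)\|_{L^2}=R(n)+O(\delta\sqrt\Lambda\,r)$.*

PROOF. *Step 1: decomposition of $\mathbf y$.* Given the input, coordinate $j$ of $\mathbf z=\sum_ia_i\mathbf x_i\eta_i$ is centered Gaussian with variance $\varsigma_j^2=\sigma^2\sum_ia_i^2x(n-i-j)^2$. Put $g_j=z_j/\varsigma_j$, using an independent standard normal if $\varsigma_j=0$. Each $g_j$ is standard normal and independent of the input and the channel.

Typically, $|\varsigma_j^2/\sigma_0^2-1|\lesssim\Lambda/\sqrt N$ and $|g_j|\lesssim\sqrt\Lambda$ for all $j$. Together with (5) and the drift bound, this gives

$$\mathbf y=\bar{\mathbf u}+\sigma_0\mathbf g+\mathbf b,\qquad\bar{\mathbf u}:=\sum_ia_i\mathbf u_i,\qquad\|\bar{\mathbf u}\|_2\lesssim\sqrt\Lambda\,D,\qquad\|\mathbf b\|_\infty\lesssim\frac{\Lambda^{3/2}r}{\sqrt N}.$$

In particular, $\|\mathbf b\|_{(s)}\lesssim\delta r$.

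Let $\vartheta'=(1-2/\Lambda)\vartheta$ and $\tau'=\vartheta'\sigma_0$. If $\vartheta^2\le8\Lambda$, then $\vartheta'^2\ge\vartheta^2-32$. Otherwise $\vartheta'^2\ge2\Lambda$. In both cases $Me^{-\vartheta'^2/2}\lesssim L_*$. Given the input, $\|\mathsf{ST}_{\tau'}(\sigma_0\mathbf g)\|_{(s)}$ therefore has mean $O(\sigma_0\sqrt{L_*})$.

Suppose that $\|\mathbf C\|_s\le2$ and that all $\varsigma_j\ge\sigma_0/2$. Then this norm is a Lipschitz function of $(\eta_i/\sigma)_i$ with constant at most $2\sigma\sqrt{2a_0}\lesssim\sigma_0$. By Gaussian concentration, it is typically $O(\sqrt\Lambda\,r)$.

Let $\mathcal G(n)$ be the event on which these estimates and (7) hold. On it, for a deterministic $\varrho\asymp\sqrt\Lambda\,r$ with $\varrho\ge r$,

$$\|\bar{\mathbf u}\|_{(s)}+\|\mathsf{ST}_{\tau'}(\sigma_0\mathbf g)\|_{(s)}+\|\mathbf b\|_{(s)}\le\varrho.$$

Thus $\mathbf y=\mathbf y_0+\mathbf y_1$, where $\|\mathbf y_0\|_\infty\le\tau'$ and $\|\mathbf y_1\|_{(s)}\le\varrho$. If $s<M$, then $L_*<M$ and $r\le2\tau\sqrt{L_*}$, so

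$$\tau\sqrt s/\Lambda\ge3\varrho,\qquad L\le s/2.\tag{8}$$

*Step 2: size of the error.* Up to an additive constant, $F_n$ is a nonnegative quadratic plus $\tau\|\cdot\|_1$, so it has a minimizer $\tilde{\mathbf w}=\mathbf w+\mathbf e$. The inequality $F_n(\tilde{\mathbf w})\le F_n(\mathbf w)$ gives

$$\tfrac12\mathbf e^\top\mathbf C\mathbf e+\frac{2\tau}\Lambda\|\mathbf e\|_1\le\mathbf y_1^\top\mathbf e+2\tau\sqrt L\,\|\mathbf e\|_2.$$

If $s<M$, then (8) gives $\mathbf y_1^\top\mathbf e\le\varrho\|\mathbf e\|_2+(\tau/\Lambda)\|\mathbf e\|_1$. Using (8) once more, we obtain

$$\tfrac12\mathbf e^\top\mathbf C\mathbf e\le3\varrho\|\mathbf e\|_2,\qquad\|\mathbf e\|_1\le\sqrt s\,\|\mathbf e\|_2.$$

If $s=M$, both inequalities are immediate. By (7), $\mathbf e^\top\mathbf C\mathbf e\ge\|\mathbf e\|_2^2/2$. Hence $\|\mathbf e\|_2\le12\varrho$ and $\|(\mathbf I-\mathbf C)\mathbf e\|_{(s)}\lesssim\delta\varrho$.

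*Step 3: sparsity.* Optimality means that $\tilde{\mathbf w}=\mathsf{ST}_\tau(\mathbf f)$, where $\mathbf f=\mathbf w+\mathbf y+(\mathbf I-\mathbf C)\mathbf e$. If $s=M$, let $S$ contain all indices. Otherwise let

$$S=\operatorname{supp}\mathbf w\cup\{j:|f_j|>\tau-\tau/\Lambda\}.$$

At each index of $S\setminus\operatorname{supp}\mathbf w$, the vector $\mathbf y_1+(\mathbf I-\mathbf C)\mathbf e$ exceeds $\tau/\Lambda$ in magnitude. Its $(s)$-norm is at most $2\varrho$, so (8) shows that there are fewer than $s/2$ such indices. Thus $|S|\le s$, which proves (a).

*Step 4: growth and stability.* Let $\mathbf k=\mathbf v-\tilde{\mathbf w}$. Outside $S$, $\tilde{\mathbf w}$ vanishes and the gradient of the quadratic part is at most $\tau-\tau/\Lambda$ in magnitude. Therefore

$$\Phi_n(\mathbf v)\ge\tfrac12\mathbf k^\top\mathbf C\mathbf k+\frac\tau\Lambda\|\mathbf k_{S^c}\|_1.$$

By (7) and (8),

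$$\|\mathbf k\|_2\le\sqrt{2\Phi_n(\mathbf v)}+\tfrac14\|\mathbf k\|_{[s]},\qquad\|\mathbf k\|_{[s]}\le2\|\mathbf k\|_2+\frac{\Phi_n(\mathbf v)}{3\varrho}.$$

These give (b), and hence uniqueness. In (c), $\mathbf k$ is $2s$-sparse, so

$$\tfrac14\|\mathbf k\|_2^2\le\Phi_n(\mathbf v)\le\boldsymbol\zeta^\top\mathbf k\le3\|\boldsymbol\zeta\|_{(s)}\|\mathbf k\|_2.$$

This proves (c).

*Step 5: the risk.* Let $\mathbf w^\circ=\mathsf{ST}_\tau(\mathbf w+\bar{\mathbf u}+\sigma_0\mathbf g)$. Squared error is additive over coordinates, so $\|\mathbf w^\circ-\mathbf w\|_{L^2}=R(n)$ even though the $g_j$ are dependent. On $\mathcal G(n)$, the count in Step 3 shows that $\mathbf w^\circ$ is also $s$-sparse. Hence

$$\|\tilde{\mathbf w}-\mathbf w^\circ\|_2\le\sqrt2\,\|\mathbf b+(\mathbf I-\mathbf C)\mathbf e\|_{(s)}\lesssim\delta\varrho.$$

Since $\|\mathbf w^\circ-\mathbf w\|_{L^4}\lesssim\sqrt M\,r$, the complement of $\mathcal G(n)$ contributes $O(r/N)$ to the $L^2$ norm. □

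The vectors $\mathbf h(n)$ and $\mathbf x(n+1)$ are dependent. The following lemma shows that this does not affect the prediction error to leading order.

**LEMMA A.3.** *For every $n$, $\|\mathbf x(n+1)^\top\mathbf h(n)\|_{L^2}=R(n)+O(\varepsilon r)$.*

PROOF. For integers $1\le t\le N$, define

$$Q_t(\mathbf v):=\Big(\frac1t\sum_{l=1}^t(\mathbf x(n+l)^\top\mathbf v)^2\Big)^{1/2},\qquad U_t:=\|Q_t(\mathbf h(n))\|_{L^2},\qquad m_t:=t+s\Lambda^4.$$

We need $U_1$, whereas (6) controls $U_t$ for large $t$. We pass from one to the other by doubling $t$.

A prime denotes a quantity recomputed after replacing $x(\cdot),\eta(\cdot)$ by $x(\cdot+t),\eta(\cdot+t)$, *with the channel left unchanged*. This replacement preserves the joint law of input, noise and channel, so $\|Q_t'(\mathbf h')\|_{L^2}=U_t$. Since $Q_{2t}^2=(Q_t^2+Q_t'^2)/2$ and $Q_t'$ is a seminorm,

$$|U_{2t}-U_t|\le\|Q_t'(\mathbf h-\mathbf h')\|_{L^2}.\tag{9}$$

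On $\mathcal G\cap\mathcal G'$, the vector $\boldsymbol\zeta=(\mathbf C'-\mathbf C)\mathbf h-(\mathbf y'-\mathbf y)$ belongs to $\partial F_n'(\tilde{\mathbf w})$. Lemma A.2(c) gives $\|\mathbf h-\mathbf h'\|_2\lesssim\|\boldsymbol\zeta\|_{(s)}$. We bound the two parts of $\boldsymbol\zeta$.

First,

$$\mathbf C'-\mathbf C=\sum_{l=1}^ta_{t-l}\,\mathbf x(n+l)\mathbf x(n+l)^\top-\sum_{i\ge0}(a_i-a_{i+t})\mathbf x_i\mathbf x_i^\top.\tag{10}$$

By Cauchy–Schwarz, (6) and (7), typically

$$\|(\mathbf C'-\mathbf C)\mathbf h\|_{(s)}\lesssim\frac{\sqrt{t\,m_t}}N\,Q_t(\mathbf h)+\frac tN\sqrt\Lambda\,r.\tag{11}$$

Second, the vectors $\mathbf c_i=a_{i+t}\mathbf u_{i+t}-a_i\mathbf u_i$, $i\ge-t$, sum to zero. Therefore

$$\mathbf y'-\mathbf y=\sum_{i\ge-t}(a_{i+t}-a_i)\mathbf x_i\eta_i+\sum_{i\ge-t}(\mathbf x_i\mathbf x_i^\top-\mathbf I)\mathbf c_i.$$

By (2), $\sum_i(a_{i+t}-a_i)^2\lesssim t/N^2$. Write $\mathbf c_i=(a_{i+t}-a_i)\mathbf u_{i+t}+a_i(\mathbf u_{i+t}-\mathbf u_i)$. The drift bound and $\beta\ge1/2$ give, typically,

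$$\sum_i\|\mathbf c_i\|_2^2\lesssim\Lambda\Big(\frac{tD^2}{N^2}+\frac{q^2t^{2\beta}}N\Big)\lesssim\frac{\Lambda tD^2}{N^2}.$$

So by (5), typically

$$\|\mathbf y'-\mathbf y\|_{(s)}\lesssim\frac{\sqrt{st}}N\big(\Lambda\sigma+\Lambda^{3/2}D\big)\lesssim\Lambda^3\sqrt{t/N}\;r.\tag{12}$$

The vector $\mathbf h-\mathbf h'$ is $2s$-sparse, so (6) typically gives $Q_t'(\mathbf h-\mathbf h')\lesssim\sqrt{m_t/t}\,\|\mathbf h-\mathbf h'\|_2$. Both $\mathbf h$ and $\mathbf h'$ always have norm $O(\sqrt\Lambda\,r)$, so the exceptional events contribute $O(r/N)$ to (9). Combining (9), (11) and (12),

$$|U_{2t}-U_t|\lesssim\Lambda^3\sqrt{m_t/N}\;r+\frac{m_t}N\,U_t.\tag{13}$$

Let $t_*$ be the power of two in $[\delta N,2\delta N)$, and recall that $s\Lambda^4=\delta^2N$. By (6),

$$U_{t_*}=(1+O(\sqrt\delta))\|\mathbf h\|_{L^2}+O(r/N).$$

Summing over the powers of two below $t_*$, we have

$$\sum_t\sqrt{m_t/N}\lesssim\sqrt\delta+\Lambda\delta\lesssim\sqrt\delta,\qquad\sum_tm_t/N\lesssim\delta.$$

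Let $U$ be the largest $U_t$ over powers of two $t\le t_*$. For each such $t$, (13) gives

$$|U_t-U_{t_*}|\lesssim\Lambda^3\sqrt\delta\,r+\delta U.$$

Since $U_{t_*}\lesssim r$ and $\Lambda^3\sqrt\delta\lesssim\varepsilon$, it follows that $U\lesssim r$, and then that $|U_1-U_{t_*}|\lesssim\varepsilon r$. Lemma A.2 completes the proof. □

To control the algorithm on rare events, we need a rough bound that does not depend on the size of the channel.

**LEMMA A.4.** *There is an absolute constant $\chi_0>0$, independent of $\chi$, such that $\|\hat{\mathbf w}(n)-\mathbf w(n+1)\|_{L^4}\le e^{\chi_0\Lambda}r$ for all large $n$.*

PROOF. Let $\boldsymbol\epsilon(n)=\hat{\mathbf w}(n)-\mathbf w(n+1)$. Each thresholding moves its argument by at most $\tau\sqrt M$, and $\mathbf 0\preceq\mu_n\mathbf C(n)\preceq\mathbf I$. Hence

$$\boldsymbol\epsilon(n)=(\mathbf I-\mu_n\mathbf C(n))^K\boldsymbol\epsilon(n-1)+\mathbf o(n),$$

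where

$$\|\mathbf o(n)\|_2\le\|\mathbf w(n+1)-\mathbf w(n)\|_2+K\big(\|\mathbf y(n)\|_2+\tau\sqrt M\big).$$

In particular, $\|\mathbf o(n)\|_{L^8}\lesssim KM\sqrt N\,r$. Let $\Pi_m$ be the operator norm of the product of the transition matrices over $m$ consecutive times. Its law does not depend on the starting time. By Hölder's inequality, it suffices to bound $\sum_m\|\Pi_m\|_{L^8}$ by an absolute power of $e^\Lambda$.

Divide the $m$ times into blocks of length $n_0\asymp M^2$. The Gram matrix $\mathbf G=\sum\mathbf x(i)\mathbf x(i)^\top$ of a block satisfies $\mathbb E\|\mathbf G-n_0\mathbf I\|_F^2\lesssim M^2n_0$, because each entry is a sum of uncorrelated terms. For a suitable $n_0\ge M$, we therefore have $\mathbf G\succeq\mathbf I$ with probability at least $1/2$. These events are independent for alternate blocks.

Write the $k=Kn_0$ factors of one block as $\mathbf I-\mathbf A_j$, with $\mathbf 0\preceq\mathbf A_j\preceq\mathbf I$. For a unit vector $\mathbf v_0$, let $\mathbf v_{j+1}=(\mathbf I-\mathbf A_j)\mathbf v_j$ and $E=1-\|\mathbf v_k\|_2^2$. Then

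$$E\ge\sum_j\mathbf v_j^\top\mathbf A_j\mathbf v_j\ge\sum_j\|\mathbf v_{j+1}-\mathbf v_j\|_2^2.$$

Thus $\|\mathbf v_j-\mathbf v_0\|_2^2\le kE$, and $\sum_j\mathbf v_0^\top\mathbf A_j\mathbf v_0\le4k^2E$. If $\mathbf G\succeq\mathbf I$, it follows that $E\ge a_0\min_i\mu_i/(4k^2)$.

Finally, $\mu\ge1/(PK)\ge e^{-\Lambda}$ and $\|\operatorname{Tr}\mathbf C(i)\|_{L^{34}}\lesssim M$. So all $m$ step sizes are at least $e^{-2\Lambda}/\sqrt m$, except with probability $O(m^{-16})$. Since $a_0\gtrsim1/N$, there is an absolute constant $\chi_1$ with

$$\mathbb E\,\Pi_m^8\le\big(1-e^{-\chi_1\Lambda}/\sqrt m\big)^{\lfloor m/(2n_0)\rfloor}+O(m^{-16}).$$

Taking eighth roots and summing over $m$ gives the required bound. □

**LEMMA A.5.** *For all large $n$, $\big\|\mathbf x(n+1)^\top\big(\hat{\mathbf w}(n)-\mathbf w(n+1)-\mathbf h(n)\big)\big\|_{L^2}\lesssim\varepsilon^2r$.*

PROOF. Put $H=\Lambda^{9/2}P$, so that $H\le\sqrt N$. Steps 1–3 take place on the typical events at times $n$ and $n+1$, including $\|\mathbf x(n+1)\|_\infty\lesssim\sqrt\Lambda$. There, (7) gives $\mu_{n+1}K\ge512/H$. Define

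$$\varphi_n:=\sqrt{\Phi_n(\hat{\mathbf w}(n))},\qquad\ell_n:=\|\hat{\mathbf w}(n)-\tilde{\mathbf w}(n)\|_2.$$

*Step 1: motion of the minimizer.* The vector

$$\boldsymbol\zeta_n=(\mathbf C(n+1)-\mathbf C(n))\mathbf h(n)-\sum_{i\ge-1}(a_{i+1}-a_i)\mathbf x_i(\eta_i+\mathbf x_i^\top\mathbf u_i)$$

is the change from time $n$ to time $n+1$ in the gradient of the quadratic part at $\tilde{\mathbf w}(n)$. It therefore lies in $\partial F_{n+1}(\tilde{\mathbf w}(n))$. By (10) with $t=1$, (5), (7) and the drift bound, typically

$$\omega_n:=\|\boldsymbol\zeta_n\|_{(s)}\lesssim\frac{\Lambda^3r}{\sqrt N}+\frac{\sqrt{\Lambda s}}N\,|\mathbf x(n+1)^\top\mathbf h(n)|.\tag{14}$$

Lemma A.2(a) gives $|\mathbf x(n+1)^\top\mathbf h(n)|\lesssim\Lambda\sqrt s\,r$. Hence

$$H\omega_n\lesssim\varepsilon^2r,\qquad H\Lambda s/N\lesssim\varepsilon^2.\tag{15}$$

By Lemma A.2(c), $\|\tilde{\mathbf w}(n+1)-\tilde{\mathbf w}(n)\|_2\lesssim\omega_n$ and $\Phi_{n+1}(\tilde{\mathbf w}(n))\lesssim\omega_n^2$.

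*Step 2: far from the minimizer.* Since $\mu_{n+1}\|\mathbf C(n+1)\|\le1$, Lemma 2.3 of [4] shows that each iteration $\mathbf v\mapsto\mathbf v^+$ satisfies

$$\Phi_{n+1}(\mathbf v^+)\le\Phi_{n+1}(\mathbf z)+\frac{\|\mathbf z-\mathbf v\|_2^2-\|\mathbf z-\mathbf v^+\|_2^2}{2\mu_{n+1}}\qquad\text{for all }\mathbf z.\tag{16}$$

Taking $\mathbf z=\mathbf v$ shows that the cost does not increase. Taking $\mathbf z=\tilde{\mathbf w}(n+1)$ and summing over the $K$ iterations then gives

$$\ell_{n+1}^2+\frac{1024}H\varphi_{n+1}^2\le(\ell_n+O(\omega_n))^2.$$

If $\varphi_{n+1}>r$, Lemma A.2(b) gives $\varphi_{n+1}^2\ge r\ell_{n+1}/7$, so the left side is at least $(\ell_{n+1}+r/H)^2$. By (15),

$$\varphi_{n+1}>r\quad\Longrightarrow\quad\ell_{n+1}\le\ell_n-\frac r{2H}.\tag{17}$$

*Step 3: near the minimizer.* Suppose that $\varphi_n\le r$, and let $\mathbf k=\hat{\mathbf w}(n)-\tilde{\mathbf w}(n)$. Then $\|\mathbf k\|_{[s]}\le7\varphi_n$, and so

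$$|\mathbf x(n+1)^\top\mathbf k|\lesssim\sqrt{\Lambda s}\,\varphi_n.\tag{18}$$

Expanding the quadratic function $F_{n+1}-F_n$ about $\tilde{\mathbf w}(n)$ gives

$$\Phi_{n+1}(\hat{\mathbf w}(n))=\varphi_n^2+\boldsymbol\zeta_n^\top\mathbf k+\tfrac12\mathbf k^\top(\mathbf C(n+1)-\mathbf C(n))\mathbf k+\Phi_{n+1}(\tilde{\mathbf w}(n)).$$

By (10), the third term is at most $a_0(\mathbf x(n+1)^\top\mathbf k)^2$. Using (18) and (15), we obtain

$$\sqrt{\Phi_{n+1}(\hat{\mathbf w}(n))}\le\big(1+O(\Lambda s/N)\big)\varphi_n+O(\omega_n)\le2r.$$

Whenever $\Phi_{n+1}(\mathbf v)\le4r^2$, Lemma A.2(b) gives $\|\mathbf v-\tilde{\mathbf w}(n+1)\|_2^2\le64\,\Phi_{n+1}(\mathbf v)$. Apply (16) with $\mathbf z=\mathbf v+\frac{\mu_{n+1}}{64}(\tilde{\mathbf w}(n+1)-\mathbf v)$. By convexity,

$$\Phi_{n+1}(\mathbf v^+)\le(1-\mu_{n+1}/128)\,\Phi_{n+1}(\mathbf v).$$

The $K$ iterations thus multiply $\sqrt{\Phi_{n+1}}$ by at most $e^{-2/H}\le1-1/H$. By (15),

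$$\varphi_n\le r\quad\Longrightarrow\quad\varphi_{n+1}\le\Big(1-\frac1{2H}\Big)\varphi_n+O(\omega_n)\le r.\tag{19}$$

*Step 4: expectation.* Let $n_1=\lceil e^{(3\chi_0+8)\Lambda}\rceil$, and fix $\chi=11\chi_0+32$. Let $\mathcal E$ be the event that the typical estimates hold throughout $[n-2n_1,n+1]$ and that $\|\boldsymbol\epsilon(n-2n_1)\|_2\le e^{(3\chi_0+6)\Lambda}r$. For large $n$, Lemma A.4, Markov's inequality and a union bound give

$$\mathbb P(\mathcal E^c)\lesssim e^{-8(\chi_0+3)\Lambda}.$$

By Hölder's inequality with exponents $8,4,8$ and Lemma A.4, the event $\mathcal E^c$ contributes $O(r/N)$ to the norm in the statement.

On $\mathcal E$, we have $\ell_{n-2n_1}<n_1r/(2H)$. By (17), $\varphi_m\le r$ at some time $m\in[n-2n_1,n-n_1]$, and (19) applies from then on. By (14) and Lemma A.3, $\|\omega_i\mathbf 1_{\mathcal E}\|_{L^2}\lesssim\Lambda^3r/\sqrt N$ for $n-2n_1\le i<n$. Iterating (19) gives

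$$\|\varphi_n\mathbf 1_{\mathcal E}\|_{L^2}\lesssim H\Lambda^3r/\sqrt N.$$

By (18), the contribution of $\mathcal E$ is $O(\Lambda^{10}P\sqrt{L_*/N}\,r)=O(\varepsilon^2r)$. □

The noise $\eta(n+1)$ is independent of $\mathbf x(n+1)$, $\hat{\mathbf w}(n)$ and $\mathbf w(n+1)$. Hence

$$\sqrt{J(n+1)}=\|\mathbf x(n+1)^\top(\hat{\mathbf w}(n)-\mathbf w(n+1))\|_{L^2},$$

and Proposition 3.1 follows from Lemmas A.3 and A.5. □

## B. PROOF OF PROPOSITION 3.3

Define

$$T:=\Big(\frac{(\beta+1)(2\beta+1)}{\beta^2}\Big)^{1/(2\beta+1)}N_0,\qquad f(u):=q(T^\beta-u^\beta)_+.$$

Direct computation gives

$$\int_0^\infty f^2=2A,\qquad q^2T^{2\beta}=c_\beta A/N_0.\tag{20}$$

**Upper bounds.** Take a window with fixed $\kappa$ and $N\asymp N_0$, and take $\vartheta$ and $K$ as in part (ii). Then $\tau^2L\asymp D^2\asymp A/N_0$. Hence $L_*=O(L)$, $r^2=O(A/N_0)$ and $\varepsilon\to0$. The last term of (3) is at most $\sigma_0\sqrt{2L}=o(\tau\sqrt L)$. By Proposition 3.1, the square root of the worst-case excess error is at most

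$$\sqrt{2A}\,\|a\|_2+q\sum_ia_i(i+1)^\beta+o\big(\sqrt{A/N_0}\big).\tag{21}$$

For the exponential window, (21) equals

$$(1+o(1))\big(\sqrt{A/N}+q\,\Gamma(\beta+1)N^\beta\big).$$

Substituting the stated value of $N$ proves part (ii).

For part (i), fix $u_0\in(0,1)$ and take $a_i$ proportional to $f(\max(i,u_0T))$. This window satisfies (2) with $N=T$ and with $\kappa$ depending only on $u_0$ and $\beta$. As the parameters tend to their limits and then $u_0\downarrow0$, (21) becomes asymptotic to

$$\frac{\sqrt{2A}\,(\int f^2)^{1/2}+\int f\cdot(qT^\beta-f)}{\int f}=qT^\beta.$$

By (20), this is the upper bound in part (i).

**Lower bound.** We construct a channel whose taps rise from zero as fast as (1) permits, and stop just before they can be located.

*Step 1: the channel.* Fix $\iota\in(0,1)$. Put $T_1=(1-\iota)T$, $\Lambda=\log(MT)$ and $T_0=\lceil\sqrt{TL\Lambda^4}\rceil$, so that $L\Lambda^4\ll T_0\ll T$. With $I=\{1,\dots,T_0\}$, define the pulse

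$$f_1(m):=q\big(T_1^\beta-\operatorname{dist}(m,I)^\beta\big)_+.$$

Choose $L$ disjoint groups of $\lfloor M/L\rfloor$ taps. Let $\boldsymbol\theta$ equal $L^{-1/2}$ at one uniformly chosen tap of each group, independently across groups, and zero elsewhere. Set $\mathbf w(m)=f_1(m)\boldsymbol\theta$ during the pulse. Repeat the pulse with period $\lceil8T\rceil$, using an independent $\boldsymbol\theta$ each time.

We have $|f_1(m)-f_1(m')|\le q|m-m'|^\beta$. Distinct pulses are at least $4T$ apart, and $2qT^\beta\le q(4T)^\beta$. The channel therefore belongs to $\mathcal W(L,\beta,q)$.

*Step 2: reduction to estimation.* Consider one pulse, shifted so that its plateau is $I$. Reveal the whole input, all other pulses, and all outputs up to time $T_0$. Let $\bar{\boldsymbol\theta}$ be the resulting posterior mean of $\boldsymbol\theta$, and let $\mathbf k=\boldsymbol\theta-\bar{\boldsymbol\theta}$. A causal prediction at a time $m\in I$ is a function of the revealed data, so

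$$J(m)\ge q^2T_1^{2\beta}\,\mathbb E(\mathbf x(m)^\top\mathbf k)^2.$$

We always have $\|\mathbf k\|_{[L]}\le4$. By (6) with $s'=L$, the Gram matrix $\mathbf G$ of the times in $I$ satisfies $\|\mathbf G/T_0-\mathbf I\|_L=o(1)$ with probability tending to one. Averaging over $I$ gives

$$\max_{m\in I}J(m)\ge q^2T_1^{2\beta}\big(\mathbb E\|\mathbf k\|_2^2-o(1)\big).\tag{22}$$

*Step 3: the taps cannot be located.* Fix one group, and reveal the active taps of all the other groups. This can only reduce the Bayes error within the fixed group. Let $j_*$ be its active tap, and let $(p_j)$ be the posterior distribution of that tap. Since $\mathbb E\sum_jp_j^2=\mathbb Ep_{j_*}$, the Bayes error in the group is $(1-\mathbb Ep_{j_*})/L$. We show that $p_{j_*}\to0$ in probability.

After subtracting the known signals and dividing by $\sigma$, we observe $\boldsymbol\phi_{j_*}$ in standard Gaussian noise, where

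$$\boldsymbol\phi_j:=\Big(\frac{f_1(m)\,x(m-j)}{\sigma\sqrt L}\Big)_{m\le T_0}.$$

By (20) and $T_0=o(T)$,

$$b^2:=\mathbb E\|\boldsymbol\phi_j\|_2^2=(1+o(1))\,2(1-\iota)^{2\beta+1}\log(M/L).$$

By the Hanson–Wright inequality, with probability tending to one, all pairs $j,l$ satisfy

$$\boldsymbol\phi_j^\top\boldsymbol\phi_l=b^2\mathbf 1_{j=l}+O(\Lambda b^2/\sqrt T)=b^2\mathbf 1_{j=l}+o(1).$$

Condition on such an input and on $j_*$. Let $Z_j$ be the inner product of $\boldsymbol\phi_j$ with the noise. Relative to pure noise, the log-likelihood of $j_*$ is $b^2/2+O_{\mathbb P}(b)$, while that of $j\ne j_*$ is $Z_j-b^2/2+o(1)$.

For $j\ne l$ we have $\mathbb E(Z_j-Z_l)^2\ge2b^2-o(1)$. The Sudakov–Fernique comparison with independent Gaussians, followed by Gaussian concentration, gives

$$\max_{j\ne j_*}Z_j\ge(1-o(1))\,b\sqrt{2\log(M/L)}-O_{\mathbb P}(b).$$

Since $b\le(1-\iota+o(1))\sqrt{2\log(M/L)}$ and $b\to\infty$, the largest competing log-likelihood exceeds that of $j_*$ by an amount tending to infinity in probability. Thus $\mathbb Ep_{j_*}\to0$, uniformly over the groups, and $\mathbb E\|\mathbf k\|_2^2\ge1-o(1)$.

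By (22), for any causal predictor, every period contains a time $m$ at which

$$J(m)\ge(1-o(1))(1-\iota)^{2\beta}q^2T^{2\beta}.$$

The $o(1)$ term depends on neither the predictor nor the period. Letting $\iota\downarrow0$ and using (20) completes the proof. □
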